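# On the Shape of Ensemble-Average Learning Curves of Adaptive Filters

Claude

*Autonomous unpublished manuscript*

***Abstract*—Nascimento and Sayed found the almost-sure (a.s.) convergence rate of a noiseless single-tap LMS filter with independent inputs. They concluded that an average of L simulated error curves follows mean-square theory at first and decays faster later. This paper determines the entire averaged curve for tapped-delay-line filters of any length, at every step size, and without the independence assumptions. A single formula gives the curve, with probability one, for all L at once. The curve leaves the mean-square prediction near time (ln L)/H, for a constant H > 0, and the departure has a Gaussian profile. It then passes through a continuum of rates and fluctuates according to a stable law. The single-tap stability criterion and iterated-logarithm envelope are also extended to these filters. Independent vector regressors are covered as well.**

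***Index Terms*—Adaptive filter, almost-sure convergence, large deviations, learning curve, products of random matrices, tapped delay line.**

## I. Introduction

An adaptive filter is usually judged by its learning curve, and this curve is usually measured by averaging squared errors over repeated experiments. Nascimento and Sayed [1] showed that the measurement can mislead. It may decay faster than the mean-square error it is meant to estimate, and it may decay even when that error diverges.

This paper finds the curve that such a measurement actually produces.

### A. Background and Objectives

The main theorem of [1] (Theorem 1 there) concerns one run of a noiseless single-tap LMS filter with iid inputs $x_n$ and step size $\mu$. It shows that the squared error has exponential rate $E\ln(1-\mu x_n^2)^2$, up to an iterated-logarithm correction, and tends to zero a.s. exactly when this rate is negative. For longer filters, the a.s. analysis in [1] covers a model with orthogonal regressors and the determinant of the transition matrix. Tapped delay lines appear only in simulations. Exact mean-square curves of short delay lines can be computed [2], and a.s. stability is studied in [3] and [4], but these works do not describe finite averages.

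What happens between the initial and the final phase? How many experiments are enough? Do the answers hold for a delay line? Let $\Lambda(s)$ be the exponential growth rate of the $s$th moment of the squared error, so that $\Lambda(1)$ is the mean-square rate. Under the conditions stated below, we establish the following facts.

1) One run has a rate $\gamma$ that is *strictly* smaller than $\Lambda(1)$. It converges exactly when $\gamma<0$, and it obeys a law of the iterated logarithm (Theorem 1).
2) With probability one, and uniformly in $L$, the average of $L$ runs at time $n$ has logarithm
$$\inf_{0<s\le1}\frac{n\Lambda(s)+(1-s)\ln L}{s}+o(n).$$
The error is $O(\ln n)$ when $L$ is exponentially large. This is the main result (Theorem 2).
3) The average is accurate if, and only if, $(\ln L-nH)/\sqrt n\to+\infty$, where $H=\Lambda'(1)-\Lambda(1)$ (Theorem 3).
4) Below this threshold, the normalized average has a stable limit law (Theorem 4).

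The form of facts 2)–4) is that of Derrida's random energy model [5], [6]. For products of iid *scalars*, the exponent, the threshold, and the stable laws are due to Cranston and Molchanov [7] and Kabluchko [8]. Our passage from tail estimates to averages follows that literature. Huang and Hanin [9] treat Gaussian matrices, for which rotational invariance reduces the problem to scalars. The threshold $H$ is also an instance of the relative-entropy rule of Chatterjee and Diaconis [10].

For iid invertible matrices that are strongly irreducible and proximal, the required moment and tail estimates are in [11]–[13]. Hautecœur [14] extended the spectral theory to singular iid matrices, and [15] gives recent iterated-logarithm results for iid products. Our operator method descends from [11] and [14], and the part of this paper on independent regressors is close to these works. The results for dependent matrices that we know, such as [16] and [17], assume invertibility, uniform bounds, and algebraic nondegeneracy, and they concern moments of order near zero.

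The principal contribution is therefore the delay line. Its matrices are dependent, may be unbounded, and may be singular. We develop the moment theory for such products, and we *prove* the algebraic nondegeneracy for every length and every step size.

## II. Definitions and Data Models

### A. Learning Curves and Their Averages

In the absence of noise, the weight error of a length-$M$ LMS filter with step size $\mu>0$ satisfies
$$\tilde w_n=\Phi_n\tilde w_0,\qquad \Phi_n=A_n\cdots A_1,\qquad A_n=I-\mu x_nx_n^T .$$
We fix any deterministic unit vector $\tilde w_0$ and write
$$Y_n=\|\tilde w_n\|^2,\qquad D(n)=EY_n,\qquad \hat D_L(n)=\frac1L\sum_{l=1}^L Y_n^{(l)},$$
where $l=1,2,\dots$ labels independent experiments. Thus $\hat D_L$ is the ensemble-average learning curve (EALC).

We set $0^z=0$, and $\mathcal N$ is the standard normal distribution function. Constants $C$ may change from line to line, but never depend on $n$ or $L$.

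### B. Input Models

In both models below, $x_n$ is a linear function of $b_{n-m},\dots,b_n$. The innovations $\{b_n\}_{n\in\mathbb Z}$ are iid with support $\mathcal E$, and we assume throughout that
$$E\|b_n\|^{4(m+1)\bar s}<\infty\quad\text{for some }\bar s>1. \tag{1}$$

*Model D (tapped delay line):* Here $b_n$ is real, $m=M+Q-1$, and
$$x_n=\mathrm{col}\{a(n),\dots,a(n-M+1)\},\qquad a(n)=\sum_{j=0}^Qh_jb_{n-j},\qquad h_0h_Q\ne0 .$$
We require only that $\mathcal E$ have more than $6(m+1)$ points. White and moving-average inputs with Gaussian or uniform innovations qualify, and $\mu$ is arbitrary.

*Model I (independent regressors):* Here $x_n=b_n\in\mathbb R^M$ and $m=0$. We assume that no proper nonzero subspace $V$ has $P(x_n\in V\cup V^\perp)=1$. Otherwise, the filter splits into two smaller filters whose squared errors add. We also exclude two special cases:

- $M=1$, and $|1-\mu x_n^2|$ takes at most one nonzero value.
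- $M\ge2$, and $\mu\|x_n\|^2$ takes values only in $\{0,1,2\}$, with the value 2 occurring. This removes at most one step size.

We call the input *nonlattice* if Model D holds with uncountable $\mathcal E$, or if Model I holds with $M\ge2$ and $P(\mu\|x_n\|^2\in\{1,2\})=0$.

### C. Connecting Two Directions

The state $\xi_n=(b_{n-m+1},\dots,b_n)$ lies in $\Xi=\mathcal E^m$, which is a single point when $m=0$. For $\ell>m$, conditioning on $\xi_0$ and $\xi_\ell$ leaves the *interior* innovations $b_1,\dots,b_{\ell-m}$ iid. The next lemma is proved in Appendix A.

*Lemma 1—Connection:* There is an $\ell>m$ such that, for every compact $K\subset\Xi$, some $\delta_K>0$ satisfies
$$P\big(|v^T\Phi_\ell u|>\delta_K\ \big|\ \xi_0=\xi,\ \xi_\ell=\eta\big)\ge\delta_K \tag{2}$$
for all $\xi,\eta\in K$ and all unit vectors $u,v$. □

We often combine (2) with an elementary fact. Given matrices $B$ and $B'$, their leading singular vectors provide unit vectors $u,v$ such that, for every $\Phi$,
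$$\|B'\Phi B\|\ge\|B'\|\,\|B\|\,|v^T\Phi u|. \tag{3}$$

## III. Theoretical Analysis of One Experiment

### A. Moments of the Error

The technical basis of the paper is the following result, proved in Appendix B.

*Lemma 2—Complex Moments:* On $(0,\bar s)$, the limit
$$\Lambda(s)=\lim_{n\to\infty}n^{-1}\ln E\|\Phi_n\|^{2s}$$
is finite and real analytic, and $\Lambda''>0$. Each $s_0\in(0,\bar s)$ has a complex neighborhood on which, uniformly,
$$EY_n^z=e^{n\Lambda(z)}\big(\beta(z)+O(\rho^n)\big). \tag{4}$$
Here $\rho<1$, and $\beta$ is holomorphic and positive on the real axis. If the input is nonlattice and $t_0\neq0$, then $EY_n^{s+it}=O(\rho^ne^{n\Lambda(s)})$, for some $\rho<1$, uniformly for $(s,t)$ near $(s_0,t_0)$.

These statements also hold, with another $\beta$, if $Y_n$ is replaced by the squared output error $e(n)^2=(x_n^T\tilde w_{n-1})^2$. □

Define
$$J(s)=s\Lambda'(s)-\Lambda(s)=s^2\big(\Lambda(s)/s\big)',\qquad H=J(1),\qquad c_0=J(0+).$$
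Jensen's inequality makes $\Lambda(s)/s$ nondecreasing, so $J\ge0$. Since $J'=s\Lambda''>0$, both $J(s)$ and $\Lambda(s)/s$ are strictly increasing, and $0\le c_0<H$.

### B. Probability of a Large Error

Let $s$ range over a compact subset of $(0,\bar s)$, and let $n$ be large. Denote by $P_s$ the probability measure with density $Y_n^s/EY_n^s$, and put $X_n=\ln Y_n-n\Lambda'(s)$. By (4) and Cauchy's estimates, for $|t|$ at most a small constant $\delta$,
$$E_se^{itX_n}=\exp\big(-n\Lambda''(s)t^2/2+O(n|t|^3)\big)\big(1+O(|t|)\big). \tag{5}$$
This differs from $e^{-n\Lambda''(s)t^2/2}$ by at most $C(|t|+n|t|^3)e^{-n\Lambda''(s)t^2/4}$. Esseen's smoothing inequality on $[-\delta,\delta]$ then gives
$$\sup_r\Big|P_s(X_n\le r)-\mathcal N\big(r/\sqrt{n\Lambda''(s)}\big)\Big|\le C/\sqrt n. \tag{6}$$
Hence $X_n$ falls in any unit interval with $P_s$-probability at most $C/\sqrt n$. It falls with probability at least $1/\sqrt n$ in any interval of a sufficiently large fixed length that starts in $[-\sqrt n,\sqrt n]$.

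Suppose now that the input is nonlattice, that $s_n\to s$, and that $r_n=o(\sqrt n)$. Fourier inversion, (5), and the nonlattice bound in Lemma 2 give
$$\sqrt{2\pi n\Lambda''(s)}\;E_{s_n}f(X_n-r_n)\to\int f$$
for continuous integrable $f$ with compactly supported Fourier transform. As in the usual proof of the local limit theorem [18, Ch. 10], this extends to indicators of bounded intervals. The bound for unit intervals extends it further to $f(r)=e^{-s_nr}1_{r>0}$, with limit $1/s$.

Applying these facts to the identity
$$P\big(Y_n>ye^{n\Lambda'(s)}\big)=y^{-s}e^{-ns\Lambda'(s)}\,EY_n^s\;E_s\big[e^{-s(X_n-\ln y)};X_n>\ln y\big]$$
yields the next statement.

*Lemma 3—Tail Probabilities:* Write
$$P\big(Y_n>ye^{n\Lambda'(s)}\big)=R_n(s,y)\,y^{-s}n^{-1/2}e^{-nJ(s)} .$$
For large $n$, uniformly on compact sets of $s$, we have $R_n\le C$ for all $y>0$, and $R_n\ge1/C$ for $|\ln y|\le\sqrt n$. If the input is nonlattice, $s_n\to s$, and $\ln y_n=o(\sqrt n)$, then
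$$R_n(s_n,y_n)\to R(s):=\frac{\beta(s)}{s\sqrt{2\pi\Lambda''(s)}}.\qquad\square$$

### C. A Typical Run

In this subsection we assume that
$$E\ln\big|1-\mu\|x_n\|^2\big|>-\infty. \tag{7}$$
This holds whenever $b_n$ has a bounded density (see Appendix C). Then $A_n$ is a.s. invertible and $\ln\|A_n^{\pm1}\|$ is integrable. By the Furstenberg–Kesten theorem, $n^{-1}\ln\|\Phi_n\|^2$ converges, a.s. and in mean, to a finite constant $\gamma$.

Jensen's inequality gives $\Lambda(s)\ge s\gamma$. For a bound in the other direction, cut the product into blocks of length $r>m$. The odd blocks are independent, and so are the even ones. The Cauchy–Schwarz inequality therefore gives $\Lambda(s)\le(2r)^{-1}\ln E\|\Phi_r\|^{4s}$ for small $s$. Dividing by $s$, and letting first $s\to0$ and then $r\to\infty$, we obtain
$$\gamma=\lim_{s\downarrow0}\Lambda(s)/s<\Lambda(1). \tag{8}$$
In particular, $J(s)/s^2$ is integrable at zero, so $c_0=0$.

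We next show that the given $\tilde w_0$ has rate $\gamma$. For iid matrices, results of this type go back to [19]. Let $U_n$ consist of zero and the vectors $w$ for which $\|A_{n+j}\cdots A_{n+1}w\|^2$ has rate less than $\gamma$ as $j\to\infty$. By Oseledets' theorem, $U_n$ is a proper subspace, and all vectors outside it have rate $\gamma$.

If $\gamma=0$, enlarge $U_n$ to the subspace of vectors whose images tend to zero. Its dimension is a.s. constant, by invertibility and ergodicity. It is still proper, because a stationary ergodic product with $E\ln^+\|A_1\|<\infty$ that tends to zero a.s. has a negative exponent [20, Lemma 3.4].

In either case $U_n=\Phi_nU_0$, and $U_{n+\ell}$ depends only on the $b_j$ with $j>n+\ell-m$. Fix a compact $K$ of positive probability. Apply (2) with $u$ along $\tilde w_n$ and $v$ normal to $U_{n+\ell}$. Whenever $\xi_n\in K$, we get
$$P(\tilde w_0\notin U_0\mid b_j,\ j\le n)\ge\delta_KP(\xi_0\in K).$$
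This happens infinitely often, so Lévy's zero–one law gives $\tilde w_0\notin U_0$ a.s. We have proved the first part of the following theorem. The second part is proved in Appendix C.

*Theorem 1—A.S. Convergence for Any Filter Length:* Assume Model D or Model I, together with (7).

1) With probability one, $n^{-1}\ln Y_n\to\gamma<\Lambda(1)$. The event $\tilde w_n\to0$ has probability one if $\gamma<0$, and probability zero otherwise.
2) If $b_n$ has a bounded density, then $\sigma^2=\lim n^{-1}\mathrm{var}(\ln Y_n)$ exists and, for every fixed $L$,
$$\limsup_{n\to\infty}\frac{\ln\hat D_L(n)-n\gamma}{\sqrt{2n\ln\ln n}}=\sigma\quad\text{a.s.}\qquad\square$$

For one tap with iid inputs, $\gamma$ and $\sigma^2$ are the mean and variance of $\ln(1-\mu x_n^2)^2$, as in [1].

## IV. Theoretical Analysis of Ensemble Averages

### A. The Complete Curve

For $c\ge0$, define
$$F(c)=\inf_{0<s\le1}\frac{\Lambda(s)+(1-s)c}{s}. \tag{9}$$
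The derivative of the ratio with respect to $s$ is $(J(s)-c)/s^2$. The minimizer is therefore $s(c)=J^{-1}(c)$ for $c_0<c<H$, and $s(c)=1$ for $c\ge H$. With $s=s(c)$,
$$F(c)=\Lambda'(s)-J(s),\qquad F'(c)=1/s-1. \tag{10}$$

We claim that $\hat D_L(n)$ is close to $e^{nF(c)}$, where $c=(\ln L)/n$. Fix $c_1>c_0$, and consider first the powers of two $L\ge e^{c_1n}$. Then $s=s(c)$ stays in a compact subset of $(0,1]$.

*1) Lower Bound:* Count the experiments $l\le L$ with $Y_n^{(l)}>n^{-1/s}e^{n\Lambda'(s)}$. By Lemma 3, this binomial variable has mean at least
$$C^{-1}\sqrt n\,Le^{-nJ(s)}=C^{-1}\sqrt n\,\max(1,Le^{-nH}).$$
A binomial variable with mean $\nu$ falls below $\nu/2$ with probability at most $e^{-\nu/8}$. These probabilities are summable over $n$ and the values of $L$ considered. Thus a.s., for large $n$ and all such $L$,
$$\hat D_L(n)\ge(2C)^{-1}n^{1/2-1/s}e^{nF(c)} .$$

*2) Upper Bound:* If $c<H$, subadditivity of $y\mapsto y^s$ gives
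$$E\hat D_L(n)^s\le L^{1-s}EY_n^s\le Ce^{nsF(c)}.$$
Hence $\hat D_L(n)>n^{3/s}e^{nF(c)}$ has probability $O(n^{-3})$, and there are only $O(n)$ such values of $L$. If $c\ge H$, then $F(c)=\Lambda(1)$, and the maximal inequality for iid averages gives
$$P\big(\sup\nolimits_L\hat D_L(n)>n^2D(n)\big)\le n^{-2}.$$
The Borel–Cantelli lemma applies in both cases.

*3) Other Values of L:* If $2^j\le L<2^{j+1}$, then $\hat D_{2^j}/2\le\hat D_L\le2\hat D_{2^{j+1}}$. By (10), $F$ is Lipschitz on $[c_1,\infty)$. Since $c_1>c_0$ was arbitrary, the restriction to powers of two can be dropped.

Finally, assume (7), and let $L\le L'=\lceil e^{c_1n}\rceil$. Then
$$Y_n^{(1)}/L'\le\hat D_L(n)\le L'\hat D_{L'}(n).$$
So $n^{-1}\ln\hat D_L(n)$ lies between $\gamma-c_1-o(1)$ and $F(c_1)+c_1+o(1)$. By (8) and (9), $F(c_1)$ decreases to $F(0)=\gamma$ as $c_1\downarrow0$. This completes the proof of the main result.

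*Theorem 2—A.S. Shape of the EALC:* Assume Model D or Model I.

1) For every $c_1>c_0$, there is a constant $C$ such that, with probability one, for all large $n$ and simultaneously for all $L\ge e^{c_1n}$,
$$\Big|\ln\hat D_L(n)-nF\Big(\frac{\ln L}n\Big)\Big|\le C\ln n .$$
2) If (7) holds, then $c_0=0$, $F(0)=\gamma$, and
$$\sup_{L\ge1}\Big|\frac1n\ln\hat D_L(n)-F\Big(\frac{\ln L}n\Big)\Big|\to0\quad\text{a.s.}\qquad\square$$

### B. The Number of Experiments Required

To resolve the transition at $\ln L=nH$, discard the samples that exceed $\vartheta=LD(n)$. The bound for unit intervals that follows (6) gives
$$LP(Y_n>\vartheta)=E_1[\vartheta/Y_n;\,Y_n>\vartheta]\le C/\sqrt n,$$
$$\frac{E[Y_n^2;\,Y_n\le\vartheta]}{LD(n)^2}=E_1[Y_n/\vartheta;\,Y_n\le\vartheta]\le C/\sqrt n .$$
The first line bounds the probability that anything is discarded. The second bounds the variance of the truncated version of $\hat D_L(n)/D(n)$. By (4), the mean of this truncated version is
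$$P_1(Y_n\le\vartheta)=P_1\big(X_n\le\ln L-nH+O(1)\big),$$
which (6) evaluates to within $C/\sqrt n$. Chebyshev's inequality now gives the following bound, which is trivial when $\varepsilon=O(n^{-1/2})$.

*Theorem 3—Sharp Threshold:* Assume Model D or Model I. For all large $n$, all $L\ge1$, and $0<\varepsilon\le1$,
$$P\left(\left|\frac{\hat D_L(n)}{D(n)}-\mathcal N\left(\frac{\ln L-nH}{\sqrt{n\Lambda''(1)}}\right)\right|>\varepsilon\right)\le\frac{C}{\varepsilon^2\sqrt n}.$$
In particular, $\hat D_{L_n}(n)/D(n)\to1$ in probability if, and only if, $(\ln L_n-nH)/\sqrt n\to+\infty$. □

### C. Fluctuations After the Transition

Let $c_n=(\ln L_n)/n\to c\in(c_0,H)$. Put $s_n=s(c_n)$, $s=s(c)<1$, and
$$V_n=n^{1/(2s_n)}e^{-nF(c_n)}\hat D_{L_n}(n).$$
By (10), $V_n$ is a sum of $L_n$ independent copies of $Y_n/B_n$, where $B_n=n^{-1/(2s_n)}e^{n\Lambda'(s_n)}$. Hence $Ee^{-\lambda V_n}=(1-I_n/L_n)^{L_n}$ for $\lambda>0$, with
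$$I_n=L_nE\big(1-e^{-\lambda Y_n/B_n}\big)=\int_0^\infty\lambda e^{-\lambda y}y^{-s_n}R_n\big(s_n,yn^{-1/(2s_n)}\big)\,dy .$$
By Lemma 3, all limit points of $I_n$ lie between $\lambda^s/C$ and $C\lambda^s$. Letting $\lambda\to0$ shows that no mass of $V_n$ escapes to infinity, and letting $\lambda\to\infty$ shows that none escapes to zero. For nonlattice inputs, dominated convergence gives $I_n\to R(s)\Gamma(1-s)\lambda^s$.

*Theorem 4—Limit Law:* Assume Model D or Model I, and let $L_n$ be as above. Then
$$\ln\hat D_{L_n}(n)-nF(c_n)+\frac{\ln n}{2s_n}$$
is bounded in probability. If the input is nonlattice, $V_n$ converges in distribution to the positive $s$-stable law with Laplace transform $\exp(-R(s)\Gamma(1-s)\lambda^s)$. □

Part 1) of Theorem 2 and Theorems 3 and 4 use only Lemma 2. They therefore hold for averages of $e(n)^2$ as well.

### D. Comparisons

*1) A Continuum of Rates:* By (9) and (10), the curve $n\mapsto nF((\ln L)/n)$ has slope $\Lambda(s)/s$, where $s=s((\ln L)/n)$. The slope equals $\Lambda(1)$ until time $(\ln L)/H$. Under (7), it then decreases continuously toward $\gamma$. The two rates of [1] are the endpoints of this range.

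*2) The Variance Criterion:* The Chebyshev argument of [1] asks that $L$ be large compared with $\mathrm{var}(Y_n)/D(n)^2$. If $\bar s>2$, this ratio grows with exponent $\Lambda(2)-2\Lambda(1)$, which exceeds $H$ by strict convexity. That criterion thus overstates the required $L$ by an exponential factor.

*3) Mean-Square Unstable Filters:* Assume (7) and $\gamma<0<\Lambda(1)$, the regime suggested by the delay-line simulation in [1, Fig. 3]. Let $s_*\in(0,1)$ be the zero of $\Lambda$. Then the peak of the EALC satisfies
$$\sup_n\hat D_L(n)=L^{1/s_*-1+o(1)}\quad\text{a.s. as }L\to\infty .$$
The lower bound is Theorem 2 at $n=\lfloor(\ln L)/J(s_*)\rfloor$. For the upper bound, every $s<s_*$ gives
$$E\sup_n\big(L\hat D_L(n)\big)^s\le L\sum_nEY_n^s\le CL.$$
Markov's inequality and the Borel–Cantelli lemma along powers of two complete the argument.

## V. Concluding Remarks

One convex function, $\Lambda$, determines the mean-square rate, the a.s. rate, the averaged curve between them, and the cost of a reliable simulation. For delay lines this requires neither independent regressors nor a small step size.

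Some limitations remain. The filter is noiseless and its length is fixed. The function $\Lambda$ generally has no closed form, and (1) is stronger than the logarithmic moments that suffice for one run of a single tap. Autoregressive inputs and delay lines with small alphabets are not covered. Some condition on the alphabet is needed: for $\pm1$ inputs and $M=2$, the regressors lie on two orthogonal lines and Lemma 1 fails.

## Appendix A

This appendix establishes the algebraic properties of the LMS matrices. A *path* of length $n\ge1$ from $\xi$ to $\eta$ is a choice of $b_1,\dots,b_n\in\mathcal E$ that leads from $\xi_0=\xi$ to $\xi_n=\eta$. We identify it with its matrix $\Phi_n$. Fix any $\xi_*\in\Xi$. A *loop* is a path from $\xi_*$ to $\xi_*$.

We verify three properties.

**(P1)** There is an $\ell>m$ such that, for all $\xi,\eta$ and all nonzero $u,v$, some path $g$ of length $\ell$ from $\xi$ to $\eta$ has $v^Tgu\neq0$.

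**(P2)** There are loops $g_i$ and unit vectors $p,q$ with $g_i/\|g_i\|\to pq^T$.

Given (P2), let $\mathcal T$ be the set of real $t$ for which there are complex $\kappa,\omega$ of modulus one such that
$$|q^Tgp|^{2it}=\kappa\omega^n\quad\text{for all }n\text{ and all loops }g\text{ of length }n\text{ with }q^Tgp\ne0. \tag{11}$$

**(P3)** The set $\mathcal T$ contains no neighborhood of zero. For nonlattice inputs, $\mathcal T=\{0\}$.

Property (P1) implies Lemma 1. Indeed, the conditional mean of $\min(1,|v^T\Phi_\ell u|)$ is positive and continuous in $(\xi,\eta,u,v)$, so it is bounded below on compact sets.

Let $\mathcal C$ be the closure of the set of real multiples of loops. It is a semigroup, and (P2) says that the least rank $r$ of a nonzero element of $\mathcal C$ is one.

*Lemma 4:* Properties (P1)–(P3) hold in Model D for every $\mu>0$.

*Proof:* Call a path *free* if its innovations may be arbitrary real numbers. The entries of $\Phi_n$ have degree at most $2(m+1)$ in each innovation, and $\mathcal E$ has more than $6(m+1)$ points. This gives a *transfer rule*: an equation of degree at most three in these entries that holds for all paths with given length and endpoints also holds for all such free paths.

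*Step 1: Free paths from the zero state to itself span all matrices.* Their span $\mathcal A$ is an algebra containing $I$. Consider the innovations $\tau b_1,\dots,\tau b_{m+1}$ followed by $m$ zeros, and let $x_j$ and $a(j)$ refer to $\tau=1$. The resulting matrix is
$$g(\tau)=(I-\mu\tau^2x_{2m+1}x_{2m+1}^T)\cdots(I-\mu\tau^2x_1x_1^T),$$
and all its coefficients in $\tau$ lie in $\mathcal A$.

The coefficient of $\tau^2$ is $-\mu$ times the symmetric Toeplitz matrix with entries
$$r_k=\sum_ja(j)a(j+k)=\frac1{2\pi}\int_{-\pi}^{\pi}|\hat h(\theta)|^2|\hat b(\theta)|^2\cos k\theta\,d\theta,\qquad 0\le k<M,$$
where hats denote Fourier transforms. Suppose that $\sum_k d_kr_k=0$ for every $b$. The functions $|\hat b|^2$ span the cosine polynomials of degree at most $m$, so $\int|\hat h|^2(\sum_kd_k\cos k\theta)^2d\theta=0$. Thus all $d_k$ vanish. Consequently, $\mathcal A$ contains every symmetric Toeplitz matrix, including the matrix $S$ with ones on the two diagonals next to the main one and zeros elsewhere.

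Let $e_1,\dots,e_M$ be the standard basis. Since $x_1=h_0b_1e_1$ and $x_{2m+1}=h_Qb_{m+1}e_M$, the coefficient of $\tau^{4m+2}$ is
$$(-\mu)^{2m+1}h_0h_Qb_1b_{m+1}\Big(\prod_{j=1}^{2m}x_{j+1}^Tx_j\Big)\,e_Me_1^T. \tag{12}$$
The form $x_{j+1}^Tx_j$ contains the monomial $h_0^2b_jb_{j+1}$ if $j\le m$, and $h_Q^2b_{j-m}b_{j-m+1}$ if $j>m$. We can therefore fix $b$ so that (12) is nonzero. Both $e_1$ and $e_M$ are cyclic vectors for $S$, so the matrices $S^ie_Me_1^TS^j\in\mathcal A$ span all matrices. Padding with zeros shows that paths of one common length $N$ suffice.

*Step 2: Property (P1).* Any two real states are joined by an invertible free path of length $2m+1$. Indeed, each $x_j$ on such a path depends nontrivially on an interior innovation, namely $b_j$ or $b_{j-m}$. Each $\det A_j=1-\mu\|x_j\|^2$ is thus a nonzero polynomial.

Choose invertible free paths $G$ from $\xi$ to $0$ and $G'$ from $0$ to $\eta$. By Step 1, there are free paths $g,g'$ of length $N$ from $0$ to $0$ with $e_1^TgGu\ne0$ and $v^TG'g'e_M\ne0$. Then
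$$G'g'\,g(\tau)\,gG \tag{13}$$
is a family of free paths from $\xi$ to $\eta$, of length $\ell=2N+3(2m+1)$. It has positive degree in $\tau$, and its leading coefficient $G_\infty$ has rank one and satisfies $v^TG_\infty u\ne0$.

Hence, for all real endpoints, $v^T\Phi_\ell u$ is a *nonconstant* polynomial in the interior innovations. The transfer rule gives (P1).

*Step 3: Property (P2).* We use an idea of Gol'dsheid and Margulis [21]. Take $B\in\mathcal C$ of rank $r$, with range $V$. Let $\mathcal D$ be the closure of the semigroup of maps $BB'|_V$ with $B'\in\mathcal C$. If $U\in\mathcal D$, then $UB\in\mathcal C$, so $U$ is zero or invertible.

Thus $|\det U|$ is bounded below on the elements of $\mathcal D$ of norm one. The elements with $|\det U|=1$ therefore form a compact semigroup of invertible maps, nonempty by (P1). Such a semigroup is a group, and it preserves an inner product on $V$.

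For every loop $g$, the map $U=Bg|_V$ then satisfies $U^*U=r^{-1}\mathrm{Tr}(U^*U)I$ in that inner product. This homogeneous quadratic equation transfers to the family (13) with $\xi=\eta=\xi_*$, and hence to $G_\infty$. Choose $u\in V$ and $v$ in the range of $B^T$. Then $BG_\infty|_V$ has rank one and is a multiple of an isometry, so $r=1$.

*Step 4: Property (P3).* On loops of length $\ell$, the polynomial $\psi=q^T\Phi_\ell p$ is nonconstant. If (11) held for all small $t$, the nonzero values of $|\psi|$ on these loops would equal one constant $c$. The equation $\psi(\psi^2-c^2)=0$ would transfer to all real innovations, which is impossible.

If (11) holds for one $t\ne0$, then $\psi$ takes only countably many values on $\mathcal E^{\ell-m}$. This is impossible when $\mathcal E$ is uncountable. □

*Lemma 5:* Properties (P1)–(P3) hold in Model I.

*Proof:* A subspace $V$ is invariant under $A=I-\mu xx^T$ exactly when $x\in V\cup V^\perp$. So the matrices with $x\in\mathcal E$ have no common proper nonzero invariant subspace.

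*Property (P1).* The map $\mathcal L(S)=E[ASA]$ on symmetric matrices is self-adjoint for the trace inner product and preserves positive semidefiniteness. Let $\lambda>0$ be its norm, and let $\mathcal LS=\pm\lambda S$ with $S\ne0$. Write $S=S_+-S_-$ and $|S|=S_++S_-$. Then
$$\langle|S|,\mathcal L|S|\rangle\ge|\langle S,\mathcal LS\rangle|=\lambda\langle|S|,|S|\rangle,$$
so $\mathcal L|S|=\lambda|S|$. A semidefinite eigenvector for $\lambda$ has an invariant range and is therefore definite.

If the sign is negative, then $\mathcal LS_\pm=\lambda S_\mp$. Every $A$ then maps each of the complementary orthogonal ranges of $S_\pm$ into the other. On each range, $u^TAu=0$, that is, $\mu(x^Tu)^2=\|u\|^2$. Both ranges must be lines, so $M=2$ and $\mu\|x\|^2\equiv2$, which is excluded.

The sign is therefore positive, and $\mathcal LS_\pm=\lambda S_\pm$. Hence every eigenvector for $\lambda$ is definite. None has zero trace, so $\lambda$ is simple. With $S$ normalized,
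$$\lambda^{-n}E(v^T\Phi_nu)^2=\lambda^{-n}v^T\mathcal L^n(uu^T)v\to(u^TSu)(v^TSv)>0$$
uniformly over unit vectors. This proves (P1).

*Property (P2).* We may assume $M\ge2$. The semigroup $\mathcal C$ is closed under transposition. Normalized powers of a nonzero positive semidefinite element converge to an orthogonal projection in $\mathcal C$. Thus $\mathcal C$ contains an orthogonal projection $\pi$ of rank $r$, and every positive semidefinite element with range inside that of $\pi$ is a multiple of $\pi$. In particular,
$$\pi g^Tg\pi-\pi g^TA^2g\pi=\mu(2-\mu\|x\|^2)\,\pi g^Txx^Tg\pi$$
is a multiple of $\pi$ for every loop $g$. Choose $x\in\mathcal E$ with $\mu\|x\|^2\notin\{0,2\}$, and then $g$ with $x^Tg\pi\ne0$. The right side has rank one, so $r=1$. We may take $q=\pm p$.

*Property (P3).* Let $t\in\mathcal T$, and let $\mathcal O$ be the set of lines through the nonzero vectors $gp$. By (P1), these lines span $\mathbb R^M$. Apply (11) to $g^Tg'$, $g^Tg$, $g'^Tg'$, and $g^TA^2g$. For unit vectors $u,u'$ on lines of $\mathcal O$, we get
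$$|u^Tu'|^{4it}=1\ \text{ if }u^Tu'\neq0,\qquad \|Au\|^{4it}=\omega^2\ \text{ if }Au\ne0. \tag{14}$$

If $t\ne0$, the lines of $\mathcal O$ are uniformly separated, so there are finitely many. An $A$ with $\mu\|x\|^2\notin\{1,2\}$ permutes them, and some power of $A$ fixes each. That power has the same eigenspaces as $A$, so $A$ fixes each line. This is impossible for nonlattice inputs.

Now suppose that (14) holds for all small $t$. Then $\mathcal O$ consists of the axes of an orthonormal basis. In this basis, each column of each $A$ has at most one nonzero entry, of a common modulus $d$. Since $A$ is symmetric, its eigenvalues lie in $\{0,\pm d\}$. For $M=1$ this is excluded. For $M\ge2$, the eigenvalue 1 forces $d=1$, so $\mu\|x\|^2\in\{0,1,2\}$. Some $A$ is not diagonal and thus has the eigenvalue $-1$. This is the other excluded case. □

## Appendix B

Here we derive Lemma 2 from (P1)–(P3). Fix $s\in(0,\bar s)$, and write $E_\xi$ for expectation given $\xi_0=\xi$.

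The unbounded state is controlled by a weight. For $\xi=(\xi^{(1)},\dots,\xi^{(m)})$, with the oldest entry first, put
$$W(\xi)=\prod_{j=1}^m(1+\|\xi^{(j)}\|^2)^{2j\bar s},\qquad \chi(b)=C(1+\|b\|^2)^{2(m+1)\bar s}.$$
By (1), $W(\xi_0)$ and $\chi(b_1)$ are integrable. We have $\|A_n\|\le C\prod_{j=0}^m(1+\|b_{n-j}\|^2)$, and each step lowers the exponent of every stored innovation in $W$ by $2\bar s$. Hence, for $n\ge1$,
$$W(\xi_n)\|\Phi_n\|^{2s}\le\chi(b_1)\cdots\chi(b_n)\,W(\xi_0)\,(1+\|\xi_0\|^2)^{-2(\bar s-s)}. \tag{15}$$
The numbers
$$Z_n=\sup_\xi W(\xi)^{-1}E_\xi\big[W(\xi_n)\|\Phi_n\|^{2s}\big]$$
are thus finite, and they are submultiplicative by the Markov property. Put $k=\lim Z_n^{1/n}$, so that $Z_n\ge k^n$.

For compact $K$ and $m\le j\le n$, (15) also gives
$$E_\xi\big[W(\xi_n)\|\Phi_n\|^{2s};\ \xi_j\notin K\big]\le\varepsilon_KW(\xi)Z_{j-m}Z_{n-j}, \tag{16}$$
where $\varepsilon_K=E[\chi(b_1)\cdots\chi(b_m);\xi_m\notin K]$ tends to zero as $K$ increases to $\Xi$.

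*Lemma 6:* We have $k>0$, $\Lambda(s)=\ln k$, and $Z_n\le Ck^n$. There are a compact $K_0$ and constants $c(\xi)>0$ such that
$$E_\xi\big[\|\Phi_nu\|^{2s};\ \xi_n\in K_0\big]\ge c(\xi)k^n\qquad(n\ge\ell,\ \|u\|=1). \tag{17}$$

*Proof:* We adapt the quasi-multiplicativity argument of Feng [22]. For compact $K$ of positive probability, let $G_n=E[\|\Phi_n\|^{2s};\ \xi_0,\xi_n\in K]$. Two blocks separated by $\ell$ steps are independent of each other and of the interior innovations between them. So (2) and (3) give
$$G_{i+\ell+j}\ge\delta G_iG_j,\qquad \delta=\delta_K^{1+2s}.$$
Also $G_n\le E\|\Phi_n\|^{2s}\le CZ_n$. Iterating and taking roots yields $\delta G_n\le k^{n+\ell}$. The case $n=0$ shows that $k>0$.

Now use (16) with $j=m$ and $j=n$. On the remaining event, $\|\Phi_m\|^{2s}\le C_KW(\xi)$ and $W(\xi_n)\le C_K$. Since $\xi_m$ has the stationary law,
$$Z_n\le2\varepsilon_KZ_{n-m}+C_KG_{n-m}. \tag{18}$$
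Choosing $K$ with $2\varepsilon_K\le k^m/2$ proves $Z_n\le Ck^n$ by induction. Insert this bound and $Z_n\ge k^n$ in (18). For a large enough $K=K_0$, we obtain $G_n\ge k^n/C$, and hence $\Lambda(s)=\ln k$. One more application of (2) and (3), to the first $\ell$ steps and the set $K_0\cup\{\xi\}$, gives (17). □

We now introduce the operators. Let $\alpha=\min(s/2,1)$, and let $d(u,v)$ be the sine of the angle between the lines through $u$ and $v$. Let $\mathcal B$ be the Banach space of continuous complex functions $f(\xi,u)$, even in the unit vector $u$, with finite norm $\|f\|=|f|_0+[f]$, where
$$|f|_0=\sup\frac{|f(\xi,u)|}{W(\xi)},\qquad [f]=\sup\frac{|f(\xi,u)-f(\xi,v)|}{W(\xi)\,d(u,v)^\alpha}.$$
When $M=1$, we set $[f]=0$. For $\alpha<\mathrm{Re}\,z<\bar s$, put $f_z(\xi,w)=\|w\|^{2z}f(\xi,w/\|w\|)$ and $f_z(\xi,0)=0$. Define $T_z$ by the case $n=1$ of
$$T_z^nf(\xi,u)=E_\xi f_z(\xi_n,\Phi_nu).$$
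The other cases follow from the Markov property.

Let $\theta(B)=\|\wedge^2B\|/\|B\|^2$ be the ratio of the second to the first singular value of $B$, with value zero if the rank is at most one. For unit $u,v$,
$$\big|\|Bu\|^2-\|Bv\|^2\big|\le\|B\|^2d(u,v),\qquad d(Bu,Bv)\le\frac{\theta(B)\|B\|^2d(u,v)}{\|Bu\|\,\|Bv\|}. \tag{19}$$
The function $y\mapsto y^z$ is $\alpha$-Hölder on $[0,1]$ with constant $|z|/\alpha$. Assume $\|Bu\|\ge\|Bv\|$, and change first the length of $Bu$ and then its direction. By (19),
$$|f_z(\xi,Bu)-f_z(\xi,Bv)|\le W(\xi)\,d(u,v)^\alpha\|B\|^{2\mathrm{Re}\,z}\Big(\frac{|z|}\alpha|f|_0+\theta(B)^\alpha[f]\Big). \tag{20}$$

Thus $\|T_z\|$ is locally bounded in $z$. Each point value $T_zf(\xi,u)$ is holomorphic, and the norm is built from point values. Cauchy's estimates therefore show that $T_z$ is holomorphic in operator norm.

For $\mathrm{Re}\,z=s$, (20) and Lemma 6 give
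$$|T_z^nf|_0\le Ck^n|f|_0,\qquad\|T_z^nf\|\le Z_n'[f]+C_zk^n|f|_0, \tag{21}$$
where
$$Z_n'=\sup_\xi\zeta_n(\xi)\le Z_n,\qquad\zeta_n(\xi)=W(\xi)^{-1}E_\xi\big[W(\xi_n)\|\Phi_n\|^{2s}\theta(\Phi_n)^\alpha\big].$$
In particular, the powers of $T_z/k$ are bounded.

For $n>m$, the state $\xi_n$ does not depend on $\xi_0$. By dominated convergence, the functions $T_z^nf$ with $\|f\|\le1$ are then equicontinuous in $(\xi,u)$. By (15), their ratios to $W$ vanish uniformly at infinity. The Arzelà–Ascoli theorem shows that they form a totally bounded set for $|\cdot|_0$.

Consequently, the Cesàro means of $k^{-n}T_s^n1$ have a $|\cdot|_0$-limit point $\varphi\in\mathcal B$. It satisfies $T_s\varphi=k\varphi$, and it is strictly positive by (17).

*Lemma 7:* $Z_n'=o(k^n)$.

*Proof:* With $du$ the uniform law on the unit sphere, define
$$\Psi(\eta,B)=\iint\sqrt{\varphi_s(\eta,Bu)\varphi_s(\eta,Bv)}\,du\,dv,$$
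$$\Delta_j(\eta,B)=\Psi(\eta,B)-k^{-j}E_\eta\Psi(\xi_j,\Phi_jB).$$
The functions $\Delta_j$ are continuous and homogeneous of degree $2s$ in $B$. They are nonnegative by the Cauchy–Schwarz inequality. Hence $k^{-n}E_\xi\Psi(\xi_n,\Phi_n)$ decreases to a limit. Taking differences, for every $j$,
$$k^{-n}E_\xi\Delta_j(\xi_n,\Phi_n)\to0\quad(n\to\infty). \tag{22}$$

We claim that some $\Delta_j(\eta,B)$ is positive when $B$ has rank at least two. Otherwise, equality in the Cauchy–Schwarz inequality and continuity give
$$\varphi_s(\eta',gBu)\,\varphi_s(\eta,Bv)=\varphi_s(\eta',gBv)\,\varphi_s(\eta,Bu)$$
for all $u,v$ and all paths $g$ from $\eta$ to any $\eta'$. By (P1), choose a path $g'$ from $\eta$ to $\xi_*$ and a vector $u$ with $q^Tg'Bu\ne0$. The rank condition provides $v$ with $Bv\neq0$ and $q^Tg'Bv=0$. Put $g=g_ig'$, divide by $\|g_i\|^{2s}$, and use (P2). The left side has a positive limit and the right side tends to zero. This proves the claim.

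Fix a compact $K$ and $\varepsilon>0$. By compactness, a finite sum of the $\Delta_j$ is bounded away from zero on $\{\eta\in K,\ \|B\|=1,\ \theta(B)\ge\varepsilon\}$. By (22), the event $\{\xi_n\in K,\ \theta(\Phi_n)\ge\varepsilon\}$ contributes $o(k^n)$ to $\zeta_n(\xi)$. By (16), its complement contributes at most $C(\varepsilon_K+\varepsilon^\alpha)k^n$. Thus $k^{-n}\zeta_n\to0$ pointwise and boundedly.

Finally, $\|B\|^{2s}\theta(B)^\alpha=\|\wedge^2B\|^\alpha\|B\|^{2s-2\alpha}$ is submultiplicative. So (15) gives
$$Z'_{n+m}\le E[\chi(b_1)\cdots\chi(b_m)\zeta_n(\xi_m)],$$
and dominated convergence finishes the proof. □

*Lemma 8:* Let $f\in\mathcal B$ be nonnegative. If $k^{-n}T_s^nf\to0$ at some point, then $T_s^jf(\xi_*,p)=0$ for all $j\ge0$.

*Proof:* It suffices to treat $j=0$. Suppose that $f(\xi_*,p)>0$. By (P1) and (P2), from any $(\eta,u)$ some path leads to $\xi_*$ and maps $u$ to a nonzero vector with direction as close to $p$ as desired. Hence some $T_s^if(\eta,u)$ is positive. By compactness, a finite sum $f'=\sum_{i\le N}k^{-i}T_s^if$ is bounded away from zero for $\eta\in K_0$ and all $u$. By (17), $k^{-n}T_s^nf'$ tends to zero nowhere, which is a contradiction. □

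*Lemma 9:* Let $z=s+it$, and suppose that $T_zf=\omega kf$ with $|\omega|=1$ and $0\ne f\in\mathcal B$. Then $f(\xi_*,p)\ne0$, and (11) holds with this $\omega$ and some $\kappa$.

*Proof:* The function $f'=k^{-1}T_s|f|-|f|$ is nonnegative. At each point, $k^{-n}T_s^nf'$ is the increment of a bounded increasing sequence, so it tends to zero. Lemma 8 gives
$$T_s^n|f|(\xi_*,p)=k^n|f(\xi_*,p)|=|T_z^nf(\xi_*,p)|.$$
This is equality in the triangle inequality. By continuity, every path $g$ of length $n$ from $\xi_*$ to any $\eta$ satisfies
$$f_z(\eta,gp)\in\omega^nf(\xi_*,p)\cdot[0,\infty). \tag{23}$$

Suppose that $f(\xi_*,p)=0$, and fix $\xi$. By (P1), the vectors $gp$, for paths $g$ from $\xi_*$ to $\xi$, contain a basis $u_1,\dots,u_M$. By (23), $f_z(\xi_n,\Phi_nu_j)=0$ when $\xi_0=\xi$. For some $j$, we have $\|\Phi_nu_j\|\ge\|\Phi_n\|/C_\xi$. Comparing with this direction by means of (19) gives
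$$|f_z(\xi_n,\Phi_nu)|\le C_\xi[f]\,W(\xi_n)\|\Phi_n\|^{2s}\theta(\Phi_n)^\alpha .$$
Hence $k^n|f(\xi,u)|=O(Z_n')$. Lemma 7 forces $f=0$, which is a contradiction.

Now let $g$ be a loop of length $n$ with $q^Tgp\ne0$, and let $n_j$ be the length of the loop $g_j$ in (P2). Pass to a subsequence, independent of $g$, along which $\omega^{n_j}\|g_j\|^{-2it}\to\kappa$. Apply (23) to $g_jg$, divide by $\|g_j\|^{2z}$, and take the limit. This gives $|q^Tgp|^{2z}\in\kappa\omega^n[0,\infty)$, which is (11). □

*Proof of Lemma 2:* We use Hennion's theorem [23] in the following form. Suppose that $T$ is bounded for both $\|\cdot\|$ and $|\cdot|_0$, maps the unit ball of $\mathcal B$ to a $|\cdot|_0$-totally bounded set, and satisfies $\|Tf\|\le r\|f\|+C|f|_0$. Then its spectrum outside the closed disk of radius $r$ consists of isolated eigenvalues of finite multiplicity.

By (21) and Lemma 7, this applies to $T_{s+it}^n$ with $r=Z_n'<k^n$, for large $n$. Lemma 9 now has two consequences.

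- If $t\notin\mathcal T$, then $T_{s+it}$ has spectral radius less than $k$.
- If $t=0$, then (11) forces $\omega=1$. Indeed, by (P1) any nonzero vector survives some one-step path, so (P1) holds for all lengths $n\ge\ell$. The eigenspace of $k$ is one-dimensional, since evaluation at $(\xi_*,p)$ is injective on it. Bounded powers exclude Jordan blocks.

Thus $k$ is a simple eigenvalue of $T_s$, and the rest of the spectrum lies in a smaller disk. Analytic perturbation theory gives $T_z^n=\lambda(z)^n(\Pi_z+O(\rho^n))$ near $s$, with $\lambda$ and $\Pi$ holomorphic. Moreover,
$$EY_n^z=E\,(T_z^n1)(\xi_0,\tilde w_0),$$
and $f\mapsto Ef(\xi_0,\tilde w_0)$ is bounded on $\mathcal B$. Put $\beta(z)=E(\Pi_z1)(\xi_0,\tilde w_0)$. By (17), $\beta(s)>0$. Lemma 6, applied at nearby real $z$, identifies $\lambda(z)$ with $e^{\Lambda(z)}$. This proves (4) and the analyticity of $\Lambda$.

The nonlattice bound follows from the first consequence and (P3), because an inequality $\|T_z^N\|<e^{N\Lambda(\mathrm{Re}\,z)}$ persists for nearby $z$.

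Suppose that $\Lambda''(s)=0$. The variance of $\ln Y_n$ under $P_s$ is the second derivative of $\ln EY_n^z$ at $s$, so it is bounded by (4). Then $|EY_n^{s+it}|\ge\frac12EY_n^s$ for all small $t$ and all large $n$. The spectral radius of $T_{s+it}$ is therefore $k$, and all small $t$ belong to $\mathcal T$. This contradicts (P3). Hence $\Lambda''(s)>0$, since $\Lambda$ is convex.

For the output error, replace the function 1 by $f(\xi,u)=E_\xi|x_1^Tu|^{2z}$, so that $E|e(n+1)|^{2z}=E(T_z^nf)(\xi_0,\tilde w_0)$. Since $\mu\|x_1\|^2\le1+\|A_1\|$, (15) and (20) show that $f$ belongs to $\mathcal B$ and is holomorphic in $z$. At $z=s$, (P1) gives $T_s^\ell f(\xi_*,p)>0$. Lemma 8 then shows that $\Pi_sf>0$ everywhere, so the new $\beta(s)$ is positive. □

## Appendix C

Here we prove part 2) of Theorem 1. The dyadic decomposition follows the method of Mathieu and Sisto [24]. We write $\|\cdot\|_4$ for the $L^4$ norm of a random variable.

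Let $\psi$ be a polynomial of degree at most $N$ on $\mathbb R^d$ whose coefficient vector has norm one. In the ball of radius $R\ge1$, the set $\{|\psi|\le\delta\}$ has volume at most $CR^d\delta^{1/N}$ [25]. If its arguments are innovations with a bounded density, then
$$P(|\psi|\le\delta)\le CR^d\delta^{1/N}+C/R.$$
Taking $R$ to be a small negative power of $\delta$ gives $\|\ln^-|\psi|\|_4\le C$. In particular, $\ln\|A_1^{\pm1}\|\in L^4$, and (7) holds.

Apply this bound to $v^T\Phi_\ell u$ as a polynomial in the interior innovations. Consider the least norm of its coefficient vector over unit $u,v$. By Appendix A, this is a positive continuous semialgebraic function of the real endpoints $\xi,\eta$. Its reciprocal, like every continuous semialgebraic function on a Euclidean space, grows at most polynomially [26, Sec. 2.6]. Hence
$$\big\|\ln^-|v^T\Phi_\ell u|\big\|_4\le C$$
whenever $u$ and $v$ depend only on innovations that are not interior.

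Put $S(i,j)=\ln\|A_j\cdots A_{i+1}\|^2$. By (3) and submultiplicativity, $S(i,n)-S(i,j)-S(j+\ell,n)$ is bounded in $L^4$ for $i\le j\le n-\ell$. Subtracting the case $i=j$ gives
$$\|S(i,j)+S(j,n)-S(i,n)\|_4\le C\qquad(i\le j\le n). \tag{24}$$
For $n-j<\ell$, this follows directly from $\ln\|A_1^{\pm1}\|\in L^4$. Taking $B=\tilde w_0$ in (3) gives in the same way $\|\ln Y_n-S(0,n)\|_4\le C$. By (24) and Fekete's lemma, $E\ln Y_n=n\gamma+O(1)$.

Let $S_{j,i}$ be the centered value of $S$ on the $i$th consecutive block of length $2^j$, and put $d_{j,i}=S_{j-1,2i-1}+S_{j-1,2i}-S_{j,i}$. By (24), $\|d_{j,i}\|_4\le C$. Fix $r$ with $2^r>m$. Split $[0,n]$ according to the binary expansion of $n$, and halve the blocks repeatedly down to length $2^r$. This gives
$$\ln Y_n-n\gamma=\sum_{i\le n2^{-r}}S_{r,i}-\sum_{j>r}\ \sum_{i\le n2^{-j}}d_{j,i}+\varepsilon_n, \tag{25}$$
where $\|\varepsilon_n\|_4=O(\ln n)$. By the Borel–Cantelli lemma, $\varepsilon_n=o(\sqrt n)$ a.s.

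Each sequence in (25) is stationary and one-dependent in $i$. The first sum has variance $n(\sigma_r^2+o(1))$ for some $\sigma_r\ge0$. By the law of the iterated logarithm for such sequences [27], its ratio to $\sqrt{2n\ln\ln n}$ has upper limit $\sigma_r$ a.s.

For centered iid variables $d_i$, Pisier's maximal inequality [28] states that
$$E\sup_{N\ge1}\frac{|d_1+\dots+d_N|}{\sqrt{N\ln\ln(N+16)}}\le C\,(Ed_1^2)^{1/2}.$$
Apply it to the odd and the even terms at each level $j$. The supremum over $n$ of the absolute double sum in (25), divided by $\sqrt{n\ln\ln(n+16)}$, then has mean at most $C\sum_{j>r}2^{-j/2}$. The standard deviation of the double sum is at most $C\sqrt n\sum_{j>r}2^{-j/2}$.

Letting $r\to\infty$, we conclude that $\sigma_r$ converges to a number $\sigma$, that $n^{-1}\mathrm{var}(\ln Y_n)\to\sigma^2$, and that the assertion holds for $L=1$. For fixed $L$, the quantity $\ln\hat D_L(n)$ is within $\ln L$ of $\max_{l\le L}\ln Y_n^{(l)}$, so it has the same upper limit. □
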